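\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Defi}{Definition}

\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\Sq}{\mathrm S}
\newcommand{\up}{{\uparrow}}

\title{A short proof of the characterization of\\ sequential unanimity rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many voters with strict preferences choose one of two candidates. Athanasoglou and Bonkoungou showed that a rule is neutral and strategy-proof if and only if it is a sequential unanimity rule, and gave algorithms that translate between these rules and Moulin's M-winning coalition rules. We give a short, self-contained proof, based on a formula for the winning coalitions of a sequential unanimity rule. The characterization follows without an algorithm and without Moulin's theorem. The same formula proves both algorithms correct, and yields the equivalence of the two families when voters may be indifferent and a common default rule is used.
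\end{abstract}

\section{Introduction}

A group can choose between two candidates by consulting a fixed list of committees and following the first one whose members all agree. If the last committee has a single member, a decision is always reached. Athanasoglou and Bonkoungou~\cite{ab} call such procedures \emph{sequential unanimity rules}. They prove that, under strict preferences, these are exactly the rules that treat the candidates symmetrically (neutrality) and never reward a lie (strategy-proofness).

Their proof passes through the M-winning coalition rules, which Moulin~\cite{m83} had characterized by the same two axioms. Their Algorithm 1 turns an M-winning coalition set into a list of committees, and their Algorithm 2 goes back. The hardest step is to check that the output of Algorithm 2 has a combinatorial feature called Moulin's property. This takes an intersection argument, two claims proved by contradiction, and three constructions of paths.\footnote{All numbering, statements of algorithms and comparisons refer to the arXiv version of~\cite{ab} dated April 2024. Of the journal version we have seen only the abstract.}

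\paragraph{Contributions.} We derive these results from one fact (Lemma~\ref{lem:key}):
\begin{quote}
\emph{A coalition wins if and only if it contains some committee and meets all the earlier ones.}
\end{quote}
This condition names no candidate and is preserved when the coalition grows, which gives the two axioms. In the other direction, a neutral and strategy-proof rule is represented by the list of all its winning coalitions that omit some fixed voter, followed by that voter. This proves the characterization (Theorem~\ref{th:char}).

That list can be very long, whereas Algorithm 1 often finds short ones. We therefore also prove the stronger, algorithmic statements: every run of Algorithm 1 is correct (Theorem~\ref{th:one}), and so is Algorithm 2 (Theorem~\ref{th:two}). The combinatorial check of Moulin's property is no longer needed. Once the winning coalitions are known, that property says only that exactly one candidate is elected. Finally, a single short argument gives the three results of~\cite{ab} on indifferences (Theorem~\ref{th:ind}). The theorems are those of~\cite{ab}; our contribution is the shorter derivation, which relies on no outside result.

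\paragraph{A concrete example.} A board consists of a chair, voter 1, who has two votes, and voters 2, 3 and 4, who have one each. Three votes win. The only winning coalition without the chair is $\{2,3,4\}$, so our construction gives the list $(\{2,3,4\},\{1\})$. By the fact above, a coalition wins under this list if it contains $\{2,3,4\}$, or if it contains the chair and someone else. These are indeed the coalitions with at least three votes. Had we fixed voter 4, we would have obtained $(\{1,2\},\{1,3\},\{1,2,3\},\{4\})$, a longer list for the same rule.

\paragraph{Related work.} The closest work is~\cite{ab}, and both of our ingredients have antecedents there. The displayed condition is used implicitly, as a sufficient condition, in the proof of their Theorem 2, and it appears explicitly in their treatment of indifferences. Our proof of Theorem~\ref{th:one} is a streamlined form of theirs. In Section 3.1.4 they also remark that, when an entire M-winning coalition set is listed ahead of a single voter, the coalitions containing that voter can be dropped. The list in Theorem~\ref{th:char} is a variant of that remark. The savings come from identifying the winning coalitions exactly, and from doing so before any algorithm is introduced.

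The description of binary rules by their winning coalitions in Section~2 is classical; see Moulin~\cite{m83} and Taylor and Zwicker~\cite{tz99}. We include the proofs for completeness. A different representation of the same rules, by iterated three-way majorities, is due to Monjardet~\cite{mo75}, with elementary proofs by Loeb~\cite{l95}.

\section{Model}

The set $N$ of voters is finite and non-empty, and the candidates are $a$ and $b$. A {\bf profile} $R\in\{a,b\}^N$ records each voter's favorite, and $N^x=N^x(R)$ denotes the set of supporters of candidate $x$. A {\bf rule} $f$ maps profiles to candidates. It is {\bf neutral} if exchanging $a$ and $b$ in the profile exchanges them in the outcome. It is {\bf strategy-proof} if no voter can ever get an outcome she strictly prefers by changing her own report. The symbol $\subset$ allows equality, and two sets \emph{meet} if their intersection is non-empty.

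\begin{Defi}
A family $\W$ of subsets of $N$ {\bf governs} the rule $f$ if, for every profile $R$ and candidate $x$,
\[
f(R)=x \iff N^x(R)\in\W .
\]
Its members are the {\bf winning coalitions} of $f$. A family is {\bf monotone} if it is closed under taking supersets.
\end{Defi}

Every subset of $N$ equals $N^a$ at exactly one profile, so at most one family governs a given rule. A rule elects exactly one candidate, so $\W$ governs some rule if and only if
\begin{equation}\label{eq:dual}
X\in\W \iff N\setminus X\notin\W \qquad\text{for all } X\subset N .
\end{equation}
If such a family is monotone, then \emph{any two winning coalitions meet}: a winning coalition disjoint from $X$ would make $N\setminus X$ winning. In particular, winning coalitions are then non-empty.

\begin{lemma}\label{lem:ax}
A rule is neutral and strategy-proof if and only if it is governed by a monotone family.
\end{lemma}

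\begin{proof}
Neutrality says that $a$ is elected when $N^a=X$ if and only if $b$ is elected when $N^b=X$. This is the same as saying that some family $\W$ governs the rule. The only lie available to a voter $i\notin N^x$ is to join $N^x$, and it pays exactly when $N^x\in\W$ and $N^x\cup\{i\}\notin\W$. Hence no lie ever pays if and only if $\W$ is monotone.
\end{proof}

\paragraph{Connection to M-winning coalition rules.} The rest of this section is not needed for Theorem~\ref{th:char}. For a family $\C$, let $\up\C$ consist of the subsets of $N$ that contain a member of $\C$, and let $\min\C$ consist of its inclusion-minimal members.

\begin{Defi}
An {\bf M-winning coalition set} is a non-empty family $\C$ of non-empty subsets of $N$ such that:
\begin{itemize}
\item[P1.] no member of $\C$ properly contains another;
\item[P2.] a set $X\subset N$ contains a member of $\C$ if and only if it meets all members of $\C$ (Moulin's property).
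\end{itemize}
The {\bf M-winning coalition rule} $\C$ is the rule governed by $\up\C$. It elects $x$ when all voters in some member of $\C$ support $x$.
\end{Defi}

A set $X$ meets all members of $\C$ exactly when $N\setminus X\notin\up\C$. Thus \emph{P2 is condition~\eqref{eq:dual} for the family $\up\C$}, and the rule $\C$ is well defined. Moulin's theorem amounts to Lemma~\ref{lem:ax} together with the following.

\begin{lemma}\label{lem:min}
If a monotone family $\W$ governs $f$, then $\min\W$ is the unique M-winning coalition set whose rule is $f$.
\end{lemma}

\begin{proof}
As $\W$ is finite and monotone, $\C=\min\W$ is the only family that satisfies P1 and $\up\C=\W$. By~\eqref{eq:dual} it is non-empty and satisfies P2. Its members are winning, hence non-empty.
\end{proof}

\section{Sequential Unanimity Rules}

By a {\bf sequence} we mean a list $\Sq=(S_1,\dots,S_K)$ of non-empty subsets of $N$ with $|S_K|=1$. The voter in $S_K$ is the {\bf backstop}. In~\cite{ab} the terms are also required to be distinct, with the backstop appearing only in the last one. We call such sequences {\bf standard}. We never assume this, and every sequence we construct is standard, so our results hold under either convention.

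\begin{Defi}
The {\bf sequential unanimity rule} $\mathcal S$ of a sequence $\Sq$ finds the first term whose members all support the same candidate, and elects that candidate.
\end{Defi}

\begin{Defi}
A set $X\subset N$ {\bf carries $\Sq$ at $k$} if it contains $S_k$ and meets each of $S_1,\dots,S_{k-1}$. It {\bf carries} $\Sq$ if it does so at some $k$. The family of such sets is denoted by $\W(\Sq)$.
\end{Defi}

\begin{lemma}\label{lem:key}
The family $\W(\Sq)$ is monotone and governs $\mathcal S$.
\end{lemma}

\begin{proof}
Monotonicity is immediate from the definition. Fix a profile and let $S_k$ be the first unanimous term. If $S_k$ supports $x$, then $N^x$ carries $\Sq$ at $k$, because each earlier term has supporters of both candidates. Conversely, if $N^x$ carries $\Sq$ at $j$, then $S_j$ is unanimous, so $k\le j$. Hence $N^x$ meets $S_k$, and $S_k$ supports $x$.
\end{proof}

\begin{theorem}\label{th:char}
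With two candidates and strict preferences, a rule is neutral and strategy-proof if and only if it is a sequential unanimity rule. The sequence can be taken standard, with any prescribed voter as backstop.
\end{theorem}

\begin{proof}
Sequential unanimity rules satisfy both axioms by Lemmas~\ref{lem:ax} and~\ref{lem:key}.

Let $f$ satisfy both axioms, so that a monotone family governs it, and fix a voter $i$. List once each, in any order, the winning coalitions of $f$ that omit $i$, and append $\{i\}$. This is a standard sequence $\Sq$. Suppose $f(R)=x$. Then $N^x$ is winning, so it meets every listed winning coalition, and it either is one of them or contains $i$. Thus $N^x$ carries $\Sq$, and $\mathcal S(R)=x$.
\end{proof}

\subsection{From coalition sets to sequences}

We now turn to the algorithms of~\cite{ab}. The first builds its sequence from right to left.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
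{\bf Algorithm 1.} Input: an M-winning coalition set $\C$.
\begin{enumerate}
\item Choose a voter $i$, put $N_1=\{i\}$, and discard the members of $\C$ that contain $i$.
\item For $k=2,3,\dots$, as long as possible, choose a set $N_k$ that is inclusion-minimal among those that
\begin{itemize}
\item[(i)] have at least two voters,
\item[(ii)] are properly contained in some remaining member of $\C$, and
\item[(iii)] meet every member discarded so far.
\end{itemize}
Then discard the remaining members that properly contain $N_k$.
\item Let $N_r$ be the last set chosen, and let $C_1^*,\dots,C_m^*$ be the members never discarded, in any order. Output $\Sq=(C_1^*,\dots,C_m^*,N_r,\dots,N_1)$.
\end{enumerate}
\end{minipage}}
\end{center}

Every run ends and outputs a standard sequence.\footnote{By (ii), each round of step 2 discards a member, so the run ends. By (ii) and P1, $N_k\notin\C$ for $k\geq2$. Hence, for every $k\ge1$, no member that survives round $k$ contains $N_k$. Each term to the left of $N_k$ lies inside such a member, so it does not contain $N_k$ either. The terms are therefore distinct, and only the last contains $i$.}

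\begin{theorem}[{\cite[Theorem 2]{ab}}]\label{th:one}
If $\Sq$ is any output of Algorithm 1 on an M-winning coalition set $\C$, then the rules $\mathcal S$ and $\C$ coincide.
\end{theorem}

\begin{proof}
Each $C\in\C$ meets $C_1^*,\dots,C_m^*$ by P2. Either it is one of these sets, or it is discarded in some round $k$, in which case it contains $N_k$ and, by (iii), meets $N_{k+1},\dots,N_r$. So $C$ carries $\Sq$. By Lemma~\ref{lem:key}, $\up\C\subset\W(\Sq)$, and $\mathcal S$ elects $x$ whenever $\C$ does.
\end{proof}

\begin{coro}[{\cite[Corollary 1]{ab}}]
A rule is neutral and strategy-proof if and only if it is the sequential unanimity rule of some output of Algorithm 1.
\end{coro}

\begin{proof}
Theorem~\ref{th:char} gives the ``if'' part. For the converse, apply Theorem~\ref{th:one} to the M-winning coalition set supplied by Lemmas~\ref{lem:ax} and~\ref{lem:min}.
\end{proof}

\subsection{From sequences to coalition sets}

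Fix a sequence $\Sq$ and an index $k$. Start with the set $S_k$. As long as one of $S_1,\dots,S_{k-1}$ is disjoint from the current set, take the first such term and add one of its voters to the set. We call any possible final set a {\bf completion} of $S_k$.\footnote{The added voters, in order, form what~\cite[Definition 8]{ab} calls a path from $S_1$ to $S_k$. If no voter needs to be added, there is no path in that terminology, and the algorithm of~\cite{ab} uses $S_k$ itself, as we do.}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
{\bf Algorithm 2.} Input: a sequence $\Sq=(S_1,\dots,S_K)$.
\begin{enumerate}
\item Start with the empty family.
\item For $k=1,\dots,K$, add all completions of $S_k$ to the family, and then keep only its inclusion-minimal members.
\item Output the final family $\C^{\Sq}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[{\cite[Lemma 1 and Theorem 3]{ab}}]\label{th:two}
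For every sequence $\Sq$, the family $\C^{\Sq}$ is an M-winning coalition set, and its rule is $\mathcal S$.
\end{theorem}

\begin{proof}
A completion of $S_k$ carries $\Sq$ at $k$. Conversely, a set $X$ that carries $\Sq$ at $k$ contains a completion of $S_k$, since each added voter can be chosen in $X$. So the supersets of completions are exactly the members of $\W(\Sq)$. Removing non-minimal members from a family does not change its collection of supersets, and the output satisfies P1. Hence $\C^{\Sq}=\min\W(\Sq)$. Lemmas~\ref{lem:min} and~\ref{lem:key} now give both assertions.
\end{proof}

\begin{coro}[{\cite[Corollary 2]{ab}}]
If $\Sq$ is an output of Algorithm 1 on $\C$, then $\C^{\Sq}=\C$.
\end{coro}

\begin{proof}
Both are M-winning coalition sets with rule $\mathcal S$, and Lemma~\ref{lem:min} allows only one.
\end{proof}

\section{Indifferences}

Now let reports and outcomes lie in $\{a,b,0\}$, where $0$ means indifference as a report and a tie as an outcome. A supporter of a candidate ranks the tie between the two candidates, and an indifferent voter regards all outcomes as equally good. In the definition of neutrality, exchanging $a$ and $b$ leaves $0$ fixed. The sets $N^a$ and $N^b$ are still disjoint, but need not cover $N$.

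Fix a neutral and strategy-proof rule $f$ on this domain, called the {\bf default}. The two families are extended in~\cite[Definitions 11 and 12]{ab} as follows.

\begin{Defi}
Let $\C$ be an M-winning coalition set and $\Sq$ a sequence.
\begin{itemize}
\item The rule $\C^f$ elects $x\in\{a,b\}$ if $N^x\in\up\C$. If there is no such $x$, it returns $f(R)$.
\item The rule $\mathcal S^f$ scans $k=1,\dots,K$. It stops and elects $x\in\{a,b\}$ if $N^x$ carries $\Sq$ at $k$. It stops and returns $f(R)$ if $k\ge2$ and all voters in $S_k$ are indifferent. If it never stops, it returns $f(R)$.
\end{itemize}
\end{Defi}

\begin{theorem}[{\cite[Proposition 3, Theorems 4 and 5]{ab}}]\label{th:ind}
Let the default $f$ be neutral and strategy-proof. If $\Sq$ is an output of Algorithm 1 on $\C$, or $\C$ is the output of Algorithm 2 on $\Sq$, then $\mathcal S^f=\C^f$. Moreover, all rules of the form $\C^f$ or $\mathcal S^f$ are neutral and strategy-proof.
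\end{theorem}

\begin{proof}
By Theorem~\ref{th:one} or~\ref{th:two}, the families $\W(\Sq)$ and $\up\C$ govern the same rule on strict profiles, so they are equal. Call their members winning. If neither $N^a$ nor $N^b$ is winning, both rules return $f(R)$. Otherwise some $N^x$ carries $\Sq$ at some $k$. Then none of $S_1,\dots,S_k$ is wholly indifferent, and the other candidate's supporters, being disjoint from $N^x$, are not winning. So the scan elects $x$, as does $\C^f$.

Every $\mathcal S^f$ is thus of the form $\C^f$, and it remains to check the axioms for $\C^f$. Its definition is symmetric in $a$ and $b$, so it inherits neutrality from $f$. Suppose a voter who prefers candidate $x$ to candidate $y$ lies. This can only shrink $N^x$ and enlarge $N^y$. If $N^x$ is winning before the lie, she already has her best outcome. If $N^y$ is winning after the lie, she gets her worst. Otherwise, by monotonicity, neither set is winning at either profile. Both outcomes are then chosen by $f$, which is strategy-proof.
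\end{proof}

\section{Conclusion}

The winning coalitions of a sequential unanimity rule are the sets that contain one term of the sequence and meet all earlier terms. For two candidates and strict preferences, this description reduces the characterization of Athanasoglou and Bonkoungou to the fact that winning coalitions meet. It also explains their algorithms: the first builds a sequence that every minimal winning coalition carries, and the second lists the minimal sets that carry a given sequence. We have not addressed the separate question, studied in~\cite[Section 3.1.4]{ab}, of when a sequence is free of superfluous terms.

\end{document}
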